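# When Cointegration Breaks Down: The Power Envelope and a Finite-Sample Test That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsample tests can show that series cointegrate somewhere, but not that a long-run relationship has stopped holding. We solve the complementary problem, with cointegration throughout as the null and a breakdown of unknown date and length as the alternative. We derive the exact asymptotic power envelope, for fixed or slow adjustment and a wide class of error densities. It is determined by the time at which an additive functional of Brownian motion reaches $\log(\kappa T)$, where $\kappa$ is the speed of error correction. With Gaussian errors the critical length is of order $\kappa^{-1}\sqrt{\log(\kappa T)}$, and power rises gradually on that scale. We construct a sequential test that attains the envelope without knowing any coefficient or the error density. Its level is guaranteed in finite samples, under arbitrary heteroskedasticity and a prescribed number of shifts in the cointegrating vector at arbitrary dates. To first order, telling a breakdown from a structural shift therefore costs no power.

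## 1. Introduction

Kvist and Vera-Valdés (2026) search for cointegration by minimizing the Engle–Granger statistic over windows. They are motivated by systems, such as the climate, whose long-run relationships may come to an end. They stress two things their tests cannot do. A rejection does not show that a relationship has broken down, since their null is no cointegration anywhere. Nor does it separate a loss of cointegration from a change in the cointegrating vector.

This leaves three questions. How long must a breakdown last before any test can detect it? Can that limit be reached when the dynamics and the error distribution are unknown? How much power is lost by requiring that shifts in the relationship, or in volatility, are not mistaken for a breakdown?

We answer all three in a single-equation error-correction model. Suppose that error correction, normally of speed $\kappa$, stops for $L$ of the $T$ periods. With Gaussian first-order dynamics, the highest power that a level-$\alpha$ test can guarantee over the unknown date is

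$$
\alpha+(1-\alpha)\,\mathbb P\left(\int_0^1W(s)^2\,ds\ \ge\ \frac{2\log(\kappa T)}{\kappa^2L^2}\right)+o(1),\tag{1}
$$

where $W$ is standard Brownian motion. Theorem 3.1 gives the formula for general dynamics and densities. The upper bound holds even for an oracle who knows everything except the date. Yet it is attained by a test whose finite-sample validity places only a median restriction on the errors.

Section 2 explains the idea and reviews earlier work. Section 3 defines the test and states the results, Section 4 interprets them, and Section 5 concludes. Proofs are in Appendix A.

## 2. Methodology

Let $\varepsilon_t$ be the equilibrium error and $\nu_t$ the innovation. When error correction stops, the one-step forecast error of the cointegrated model becomes $\nu_t+\kappa\varepsilon_{t-1}$, and $\varepsilon_t$ starts to wander. The evidence is therefore a location shift whose size follows a random walk. With Gaussian errors it accumulates like $\frac12\kappa^2L^2\int_0^1W^2$, and so remains random in the limit.

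This evidence must outweigh a search over roughly $\kappa T$ distinguishable dates. If it exceeds $\log(\kappa T)$, the breakdown can be found. Otherwise no test improves on a coin toss. This is the content of Equation (1).

Our test has two stages. An *alarm* accumulates estimated log-likelihood ratios. It is efficient, but outliers or shifts can trigger it. A *confirmation* uses the signs of subsequent observations to check that the adjustment speed has collapsed. The level depends only on the confirmation. Since the alarm has already paid for the search over dates, confirmation takes a negligible fraction of the detection time.

### 2.1 Relation to the Existing Literature

Three lines of work are relevant.

The first concerns cointegration on subsamples. Kim (2003), Davidson and Monticini (2010), Martins and Rodrigues (2022), and Kvist and Vera-Valdés (2026) test the null of no cointegration. Andrews and Kim (2006) test for a short breakdown at a specified location. Wagner and Wied (2017) and Trapani and Whitehouse (2020) monitor a cointegrating regression after a training period. The latter note that neither procedure reveals whether the slope changed or cointegration was lost. To our knowledge, no power envelope is available for a short breakdown at an unknown date.

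The second is quickest change detection. The first-order theory of Lorden (1971) and Lai (1998) rests on linear growth of the log-likelihood ratio. Liang, Tartakovsky and Veeravalli (2021) allow nonlinear but deterministic growth. Here the normalized log-likelihood ratio generally has a random limit, so these results do not apply.

The closest result is by Dou et al. (2026), for a first-order autoregressive spread with a known cointegrating coefficient. For a breakdown, at average run length $T$, their bound on the expected delay is of order $\kappa^{-2}\log T$. Their matching lower bound uses stationary post-change regimes, and their result for an estimated coefficient excludes unit roots. We show that for a Gaussian breakdown the optimal delay is, in distribution, of the order of the square root of that bound, and we find its law.

The third line supplies our tools. The alarm is a window-limited CUSUM (Page, 1954; Lai, 1998); Liang and Veeravalli (2023) use estimated densities in such rules. Exact inference from signs follows Campbell and Dufour (1995) and Coudin and Dufour (2009). We calibrate it by the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). The impossibility proof adapts the truncated likelihood-ratio argument for scan statistics (Dümbgen and Spokoiny, 2001).

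## 3. Theoretical Establishment

We observe $y_t\in\mathbb R$ and $x_t\in\mathbb R^N$ for $t\le T$, including the necessary presample values. Let $d_t=1$ or $d_t=(1,t/T)^\top$, fix a lag order $p$, and put

$$
z_t=(y_{t-1},d_t^\top,x_{t-1}^\top,\Delta y_{t-1},\dots,\Delta y_{t-p},\Delta x_t^\top,\dots,\Delta x_{t-p}^\top)^\top .
$$

We call $y_{t-1}$, $d_t$ and $x_{t-1}$ the level regressors.

**Definition 1 (No breakdown).** For an integer $m\ge0$ and $R\ge1$, the hypothesis $H_0(m,R)$ states that $\Delta y_t=\phi_t^\top z_t+\nu_t$, where:

1. For some filtration, $z_t$ is $\mathcal F_{t-1}$-measurable, $(\Delta y_t,\nu_t)$ is $\mathcal F_t$-measurable, and $\mathbb E[\operatorname{sgn}\nu_t\mid\mathcal F_{t-1}]=0$.
2. The vector $\phi_t$ changes at most $m$ times.
3. The adjustment speeds $\kappa_t=-\phi_{t,1}$ are nonnegative, and $\max_t\kappa_t\le R\min_t\kappa_t$.

No moments are required, and the dates and sizes of the changes are otherwise unrestricted. A regime shift in the sense of Gregory and Hansen (1996), with autoregressive errors of order $p+1$, changes $\phi_t$ at most $p+2$ times.

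Power is evaluated in the following model.

**Definition 2 (Breakdown).** Under $\mathbb P_{\tau,L}$, $y_t=\theta^\top d_t+\beta^\top x_t+\varepsilon_t$, where

$$
\Delta\varepsilon_t=-\kappa\,\mathbf 1\{t\notin(\tau,\tau+L]\}\,\varepsilon_{t-1}+\sum_{i=1}^p\psi_i\Delta\varepsilon_{t-i}+\pi^\top\Delta x_t+\nu_t ,\tag{2}
$$

and $\varepsilon_t$ is stationary up to time $\tau$. The law without a breakdown is $\mathbb P_0$.

### 3.1 The Test

Choose an even training length $n$ with $T/\log T\le n\le T/2$. Suppose $T\ge16$ and $n\ge2(m+1)$. Set

$$
M=\lceil\log\log T\rceil,\qquad k=2^{\lceil(\log_2T)/M\rceil}.
$$

*Alarm.* Regress $\Delta y_t$ on $z_t$ over $1\le t\le n$ by least squares. This gives $\hat\phi$, $\hat\kappa=-\hat\phi_1$, and $\hat\nu_t=\Delta y_t-\hat\phi^\top z_t$ for all $t$. Let $\hat h_t$ be minus the contribution of the level regressors to $\hat\phi^\top z_t$, centered at its training mean. It estimates $h_t=\kappa\varepsilon_{t-1}$.

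Let $\hat F$ be the empirical distribution function of the training residuals. Put $\hat Q_i=\hat F^{-1}(i/k)$ for $0<i<k$, with $\hat Q_0=-\infty$ and $\hat Q_k=\infty$. Define $i_t$ by $\hat\nu_t\in(\hat Q_{i_t-1},\hat Q_{i_t}]$, and set

$$
\hat\Lambda_t(i)=\frac1M+\Big(1-\frac1M\Big)k\big\{\hat F(\hat Q_i-\hat h_t)-\hat F(\hat Q_{i-1}-\hat h_t)\big\}.
$$

Let $b=\lceil1/|\hat\kappa|\rceil$. An alarm occurs at $t$ if, for some multiple $s$ of $b$ with $n\le s<t\le s+b\log^2T$,

$$
\sum_{j=s+1}^t\log\hat\Lambda_j(i_j)\ge\log(T/b)+M.\tag{3}
$$

If the regression is singular or $\hat\kappa=0$, there are no alarms.

*Confidence sets.* For a window $J=(s,s+2w]$, let $V_0$ be the sum of $z_tz_t^\top$ over its first half and $V_1$ the sum over all of $J$. Define

$$
U(\phi)=\sum_{t=s+w+1}^{s+2w}z_t\operatorname{sgn}(\Delta y_t-\phi^\top z_t),
$$

$$
\mathcal C(J,\alpha')=\Big\{-\phi_1:\ U(\phi)^\top V_1^{-1}U(\phi)\le\log\frac{\det V_1}{\det V_0}+2\log\frac1{\alpha'}\Big\}.\tag{4}
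$$

Take $\mathcal C=\mathbb R$ if $V_0$ is singular.

*Confirmation.* Put $\alpha_0=\alpha/\{2(m+1)(1+\log_2T)\}$. Let $\mathcal C_0$ be the union of $\mathcal C(J,\alpha_0)$ over the first $m+1$ consecutive windows of length $2\lfloor n/(2m+2)\rfloor$.

After the $j$th alarm, for every power of two $w\le T$, take the first $m+1$ windows $(2wi,2w(i+1)]$ that lie after the alarm. When the last is complete, let $\mathcal C_{j,w}$ be the union of their sets (4) with $\alpha'=\alpha_0/\{j(j+1)\}$. Reject if

$$
R\kappa'<\kappa''\quad\text{for all }\kappa'\in\mathcal C_{j,w}\text{ and }\kappa''\in\mathcal C_0.\tag{5}
$$

Let $t^*$ be the first rejection time, with $t^*=\infty$ if there is none by $T$.

### 3.2 Main Result

**Assumption 1 (Dynamics).** Fix $q\ge4$.

1. $x_0=0$ and $\Delta x_t=\sum_{j\ge0}\Gamma_j\xi_{t-j}$, where $\sum j\|\Gamma_j\|<\infty$ and $\Gamma=\sum\Gamma_j$ is nonsingular.
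2. The sequences $\xi_t$ and $\nu_t$ are i.i.d. and mutually independent, with mean zero and finite $q$th moments. Their variances are $I_N$ and $\sigma^2$.
3. The polynomial $\Psi(z)=1-\sum\psi_iz^i$ has no zero in $|z|\le1$. Neither does $\Phi_\kappa(z)=(1-z)\Psi(z)+\kappa z$, for any $\kappa\in(0,\bar\kappa]$.
4. The speed $\kappa=\kappa_T$ lies in $[T^{-\vartheta},\bar\kappa]$ for some fixed $\vartheta<1-2/q$. The other parameters are fixed.

**Assumption 2 (Density).**

1. $\nu_t$ has distribution function $F$ and density $f=e^{-g}>0$. The function $g$ is locally absolutely continuous, and $\sup_{|h|\le H}\mathbb E\,g'(\nu_t+h)^2<\infty$ for every $H$.
2. If $\kappa^2\log T$ is unbounded, then as $x\to\pm\infty$ either $g(x)\sim a_\pm|x|^\gamma$ for some $\gamma>0$, or $g(x)\sim a_\pm\log|x|$. Here $a_\pm>0$. We call the second case *polynomial tails*.

Examples include the normal, finite normal mixtures, the Laplace, the logistic, and Student's $t$ with more than $q$ degrees of freedom. Absorbing the median of $\nu_t$ in the intercept shows that $\mathbb P_0$ belongs to every $H_0(m,R)$.

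Define the Kullback–Leibler information in a location shift, the Fisher information, and the long-run variance during a breakdown:

$$
K(h)=\mathbb E[g(\nu_t+h)-g(\nu_t)],\qquad\mathcal I=\mathbb E\,g'(\nu_t)^2,\qquad\omega^2=\frac{\sigma^2+\pi^\top\Gamma\Gamma^\top\pi}{\Psi(1)^2}.
$$

The envelope is expressed through

$$
D_T=\inf\Big\{t:\int_0^tK(\kappa\omega W(s))\,ds\ge\log(\kappa T)\Big\},\qquad\Pi_T(L)=\mathbb P(D_T\le L).\tag{6}
$$

**Theorem 3.1 (Level, envelope and attainment).**

(i) *For every sample size and every law in $H_0(m,R)$, $\mathbb P(t^*\le T)\le\alpha$.*

*For the remaining parts, let Assumptions 1 and 2 hold. Let $L=L_T$ be any sequence in $\{1,\dots,T-n\}$, put $\mathcal T=\{n,\dots,T-L\}$, and fix $\eta\in(0,1)$.*

(ii) *Let $\varphi_T$ be any tests with $\mathbb E_0\varphi_T\le\alpha$. They may use the whole sample, all the coefficients, $f$ and $L$. Then*

$$
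\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\mathbb E_{\tau,L}\varphi_T\le\alpha+(1-\alpha)\Pi_T((1+\eta)L)+o(1).
$$

(iii) *Run the test of Section 3.1 with $m$ fixed, $1\le R\le M$, and any level $\alpha_T\in[1/\log T,1)$. Then $\mathbb P_0(t^*\le T)\to0$, and*

$$
\min_{\tau\in\mathcal T}\mathbb P_{\tau,L}(\tau<t^*\le\tau+L)\ge\Pi_T((1-\eta)L)-o(1).
$$

*Both bounds also hold with $\eta=0$, except possibly when the tails are polynomial and $\kappa^2\log T$ is unbounded.*

The event in part (iii) does not depend on anything after $\tau+L$. The relationship may resume, change its coefficients, or never return. Hence $D_T$ also describes the optimal delay in detecting a permanent breakdown. Averaged over dates, no stopping rule with vanishing false-alarm probability has an asymptotically better delay distribution.

**Corollary 3.1 (Explicit envelopes).** *Fix $\alpha$, $m$ and $R$. Outside the exceptional case of Theorem 3.1,*

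$$
\sup_\varphi\ \min_{\tau\in\mathcal T}\mathbb E_{\tau,L}\varphi=\alpha+(1-\alpha)\Pi_T(L)+o(1),\tag{7}
$$

*whether level $\alpha$ is required only at $\mathbb P_0$ or on all of $H_0(m,R)$. Moreover:*

(a) *If $f$ is Gaussian, or if $\kappa^2\log T\to0$, then*

$$
\Pi_T(L)=\mathbb P\Big(\mathcal I\omega^2\kappa^2L^2\int_0^1W^2\ge2\log(\kappa T)\Big)+o(1).
$$

(b) *If $\kappa$ is fixed and $g(x)\sim a|x|^\gamma$, then*

$$
\Pi_T(L)=\mathbb P\Big(a(\kappa\omega)^\gamma L^{1+\gamma/2}\int_0^1|W|^\gamma\ge\log T\Big)+o(1).
$$

(c) *If $\kappa$ is fixed and $g(x)\sim a\log|x|$, the transition is sharp:*

$$
D_T\Big/\frac{2\log T}{a\log\log T}\xrightarrow{p}1 .
$$

## 4. Practical Guide: Reading the Envelope

With Gaussian errors, $p=0$ and $\pi=0$, we have $\mathcal I\omega^2=1$, which gives Equation (1). The 10%, 50% and 90% quantiles of $\int_0^1W^2$ are about $0.077$, $0.29$ and $1.20$. Thus $\Pi_T(L)$ equals $0.1$, $0.5$ and $0.9$ when $\kappa L/\sqrt{\log(\kappa T)}$ is about $1.3$, $2.6$ and $5.1$. The range is wide because an uncorrected error can stay near equilibrium by chance.

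When adjustment is slow, the density matters only through its variance and Fisher information. When adjustment is fast, its tails determine the rate. The critical length is then of order $(\log T)^{1/2}$ for normal errors, $(\log T)^{2/3}$ for Laplace errors, and $\log T/\log\log T$ for Student errors. The same test is optimal in every case.

The sets (4) can be computed in polynomial time for fixed $N$ and $p$, because $U$ is constant on each face of an arrangement of $w$ hyperplanes.

## 5. Conclusion

A breakdown of cointegration becomes detectable when the information generated by the wandering equilibrium error reaches $\log(\kappa T)$. One sequential test achieves this limit without knowledge of the parameters, while controlling its level under structural shifts and heteroskedasticity.

There are three limitations. First, the level is guaranteed on the whole of $H_0(m,R)$, but optimal power is proved for i.i.d. innovations and a stable relationship before the breakdown. Second, optimality is first-order in $\log T$ and the confidence sets are conservative. We report no simulations and make no claim about power in short records. Third, the lag order is fixed and only one equation adjusts, so a partial loss of rank in a system is not covered.

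## Appendix A. Limiting Objects, Supporting Lemmas, and Proofs

Lemmas A.1 and A.2 identify the limit of $D_T$. Lemmas A.3 and A.4 control the regressors and the confidence sets. Lemmas A.5–A.7 analyze the alarm. Assumptions 1 and 2 are in force except in the proof of Theorem 3.1(i).

The constant $C$ may change between occurrences. In the model (2), $\mathcal F_t$ is generated by $\varepsilon_s$, $s\le t$, and $\xi_s$, $s\le t+1$. Thus $z_t$ and $h_t$ are $\mathcal F_{t-1}$-measurable, and $\nu_t$ is independent of $\mathcal F_{t-1}$.

### A.1 The Limiting Objects

Put $G(h)=h^2$ for $0\le h\le1$. For $h>1$, put $G(h)=h^\gamma$ or $G(h)=1+\log h$, according to the case of Assumption 2.2. If $\kappa^2\log T$ is bounded, use $G(h)=h^2$ throughout. Write $K_2(h)=\mathbb E\{g(\nu_t+h)-g(\nu_t)\}^2$.

**Lemma A.1 (Information in a shift).** *The density $f$ is bounded and continuous. The function $K$ is continuously differentiable and positive off zero, and $K(h)\sim\mathcal Ih^2/2$ as $h\to0$. On bounded sets, $K_2(h)\le Ch^2$. If $\kappa^2\log T$ is unbounded, then $K(h)/G(|h|)\to a_\pm$ as $h\to\pm\infty$, and $K_2(h)\le CG(|h|)^2$ for $|h|\ge1$.*

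*Proof.* Boundedness follows from $\int|f'|\le\sqrt{\mathcal I}$. The local bound on $K_2$ follows from Cauchy–Schwarz. Positivity holds because no density equals a nontrivial translate of itself.

Let $f_h=f(\cdot-h)$. By Fubini, $K$ is the primitive of $h\mapsto\int g'f_h$, and

$$
\int g'f_h-\int g'f_{h'}=\int g'(\sqrt{f_h}+\sqrt{f_{h'}})(\sqrt{f_h}-\sqrt{f_{h'}}).
$$

The functions $g'\sqrt{f_h}$ are locally bounded in $L^2$, so $K'$ is continuous. Also $K'(0)=-\int f'=0$. As $h\to0$, $g'\sqrt{f_h}\to g'\sqrt f$ pointwise, hence weakly in $L^2$. Since $\mathcal I<\infty$, $(\sqrt{f_h}-\sqrt f)/h\to g'\sqrt f/2$ strongly. Thus $K'(h)/h\to\mathcal I$.

Under the tail condition, $|g(\nu_t+h)-g(\nu_t)|\le CG(|h|)\{1+G(|\nu_t|)\}$ for $|h|\ge1$, and $\mathbb EG(|\nu_t|)^2<\infty$. This bounds $K_2$, and dominated convergence gives the limit of $K/G$. ∎

Define $\lambda$, the critical length $\ell$ and the amplitude $A$ by

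$$
\lambda=\log(\kappa T),\qquad\ell\,G(\kappa\sqrt\ell)=\lambda,\qquad A=\kappa\sqrt\ell .
$$

Then $\lambda\asymp\log T$. For some $c_0>0$ and all large $T$,

$$
\ell\ge\lambda^{c_0},\qquad\lambda^{c_0}\le\kappa\ell\le C\lambda.\tag{A.1}
$$

Indeed, if $A\le1$ then $\kappa\ell=\sqrt\lambda$. If $A>1$ then $\ell\le\lambda\le\ell G(\bar\kappa\sqrt\ell)$ and $\kappa\ell\ge\sqrt\ell$. It follows that $A\ge\sqrt\kappa$ and $G(A)=\lambda/\ell=o(\log k)$.

By passing to subsequences, we assume from now on that

$$
A\to A_\infty\in[0,\infty],\qquad L/\ell\to c\in[0,\infty].
$$

We let $\tau=\tau_T\in\mathcal T$ be an arbitrary sequence. The case $A_\infty=\infty$ requires $\kappa^2\log T$ to be unbounded.

By Lemma A.1, $K_T(x)=K(Ax)/G(A)$ converges to

$$
K_*(x)=\begin{cases}\mathcal Ix^2/2,&A_\infty=0,\\ K(A_\infty x)/G(A_\infty),&0<A_\infty<\infty,\\ a_{\operatorname{sgn}x}|x|^\gamma,&A_\infty=\infty.\end{cases}
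$$

Here $\gamma=0$ for polynomial tails, and $K_*(0)=0$. The convergence is bounded on compact sets, and uniform on compact subsets of $\mathbb R\setminus\{0\}$.

Suppose that $c_T\to c'<\infty$, and that $X_T\to X$ locally uniformly, where $X$ is continuous with a zero set of measure zero. Dominated convergence gives

$$
\int_0^{c_T}K_T(X_T)\to\int_0^{c'}K_*(X),\qquad\int_0^{c'}K_*(X_T)\to\int_0^{c'}K_*(X).\tag{A.2}
$$

Define $Z(t)=\int_0^tK_*(\omega W(s))\,ds$. It is continuous and strictly increasing, and it is unbounded by recurrence of $W$. Let $D_*=Z^{-1}(1)\in(0,\infty)$.

**Lemma A.2 (Limiting delay).** *$D_T/\ell\Rightarrow D_*$. The limit has no atoms, except possibly when $A_\infty=\infty$ and the tails are polynomial.*

*Proof.* By Brownian scaling, $D_T/\ell$ has the law of the time at which $\int_0^tK_T(\omega W)$ reaches one. Now apply (A.2) and the strict monotonicity of $Z$.

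Outside the exceptional case, $K_*$ is continuously differentiable and positive on $(0,\infty)$, with $K_*(0+)=0$. It is therefore strictly increasing on some rational open intervals $O$ arbitrarily near zero. Fix $t>0$. Almost surely, $\omega W$ maps some rational interval $[s_1,s_2]\subset(0,t)$ into one such $O$.

Fix this pair of intervals, and let $e$ be a positive tent function supported on $[s_1,s_2]$. Write $\omega W=\tilde W+Ye$, with $Y$ a nondegenerate Gaussian variable independent of $\tilde W$. Given $\tilde W$, the values of $Y$ for which $\omega W([s_1,s_2])\subset O$ form an interval. On it, $Z(t)$ is strictly increasing in $Y$. A countable union gives $\mathbb P(Z(t)=1)=0$. ∎

### A.2 Supporting Lemmas

We use the following consequence of the Beveridge–Nelson decomposition (Phillips and Solo, 1992). If $e_t$ is i.i.d. with mean zero and finite variance, and $\sum j\|B_j\|<\infty$, then

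$$
\max_{i\le w}\Big|\sum_{t=1}^i\sum_jB_je_{t-j}-\Big(\sum_jB_j\Big)\sum_{t=1}^ie_t\Big|=o_p(\sqrt w).\tag{A.3}
$$

Call a deterministic sequence of windows $J=(s,s+2w]$ *stable* if $J\subset(0,\tau]$ and $\kappa w\to\infty$. Call it *broken* if $J\subset(\tau,\tau+L]$ and $w\to\infty$. Set

$$
\zeta_t=\Big(\zeta_{t,1},\,1,\,\frac{t-s}w,\,\frac{(x_{t-1}-x_s)^\top}{\sqrt w},\,\Delta\varepsilon_{t-1},\dots,\Delta\varepsilon_{t-p},\,\Delta x_t^\top,\dots,\Delta x_{t-p}^\top\Big)^\top,
$$

omitting the trend if $d_t=1$. Here $\zeta_{t,1}=\sqrt\kappa\,\varepsilon_{t-1}$ on a stable window, and $\zeta_{t,1}=(\varepsilon_{t-1}-\varepsilon_s)/\sqrt w$ on a broken one.

The vector $z_t$ is an invertible linear transformation of $\zeta_t$, with a matrix that does not depend on $t$. Under the induced correspondence $\phi^\top z_t=v^\top\zeta_t$,

$$
v_1=\phi_1/\sqrt\kappa\quad\text{(stable)},\qquad v_1=\phi_1\sqrt w\quad\text{(broken)}.\tag{A.4}
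$$

**Lemma A.3 (Paths and regressors).**

(a) *Let $S_j=\Psi(1)^{-1}\sum_{i=1}^j(\nu_{\tau+i}+\pi^\top\Gamma\xi_{\tau+i+1})$. This walk is independent of $\mathcal F_\tau$, and $S_{\lfloor\ell\,\cdot\rfloor}/\sqrt\ell\Rightarrow\omega W$. For every finite $c'$,*

$$
\max_{j\le\min(L,c'\ell)}|\varepsilon_{\tau+j}-S_j|=o_p(\sqrt\ell).
$$

*For $t\le\tau+L$, $\|\Delta\varepsilon_t\|_q\le C$ and $\|\varepsilon_t\|_q\le C\{\kappa^{-1/2}+(t-\tau)_+^{1/2}\}$.*

(b) *On a stable or broken window, $\max_{t\in J}\|\zeta_t\|_q\le C$. On either half of the window, $(w^{-1}\sum\zeta_t\zeta_t^\top)^{-1}=O_p(1)$.*

*Proof. Step 1. Filters.* For small $\kappa$, the implicit function theorem gives $\Phi_\kappa(z)=(1-\rho_\kappa z)\Psi_\kappa(z)$, where $\rho_\kappa=1-\kappa/\Psi(1)+O(\kappa^2)$ and $\Psi_\kappa\to\Psi$. For larger $\kappa$ we use compactness. In both cases the $j$th coefficient of $1/\Phi_\kappa$ is bounded by $Ce^{-\kappa j/C}$. Hence $(1-z)/\Phi_\kappa=(1-\kappa z/\Phi_\kappa)/\Psi$ has coefficients of bounded absolute sum.

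Before $\tau$, both $\sqrt\kappa\,\varepsilon_t$ and $\Delta\varepsilon_t$ are therefore linear processes whose coefficients have bounded sum of squares and absolute sum $O(\kappa^{-1/2})$. The Marcinkiewicz–Zygmund inequality bounds their $q$th moments.

During the breakdown, $\Delta\varepsilon_t$ is the fixed filter $1/\Psi$ applied to $\pi^\top\Delta x_t+\nu_t$, plus a transient that decays geometrically in $L^q$. Also $\kappa^{-1/2}=o(\sqrt\ell)$ by (A.1). Part (a) and the moment bound in (b) follow from the same inequality, (A.3) and Donsker's theorem.

*Step 2. Stationary coordinates.* These are the differences and, on a stable window, $\zeta_{t,1}$. The transient is negligible. By Step 1, their sample means and second moments over any fixed fraction of $J$ have variance $O(1/(\kappa w))$ on a stable window and $O(1/w)$ on a broken one.

Their covariance matrix is uniformly positive definite. To see this on a stable window, consider

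$$
v_0\sqrt\kappa\,\varepsilon_{t-1}+\sum_{i=1}^pv'_i\Delta\varepsilon_{t-i}+\sum_{i=0}^p(v''_i)^\top\Delta x_{t-i}.
$$

The variance of its component driven by $\nu$ is a constant times the integral of $|P/\Phi_\kappa|^2$ over the unit circle, where $P(z)=v_0\sqrt\kappa+(1-z)\sum v_i'z^{i-1}$. At frequency $u$, $|\Phi_\kappa|\le C(\kappa+|u|)$.

Integrating over all frequencies gives the lower bound $|v'|^2/C$. Integrating over $|u|\le\kappa/\bar\kappa$ gives $(|v_0|-C|v'|)_+^2/C$. The standard deviation of the combination is thus at least $(|v_0|+|v'|)/C$. It is also at least $|v''|/C-C(|v_0|+|v'|)$, because the spectral density of $\Delta x_t$ is nonsingular near zero. These two bounds prove the claim. For a broken window, put $v_0=0$ and use the filter $1/\Psi$.

*Step 3. Trending coordinates.* By (A.3), the remaining coordinates converge weakly to the deterministic terms and a Brownian motion with nonsingular covariance. The limiting Gram matrix on either half is positive definite. As in Kvist and Vera-Valdés (2026), the reason is that a path with positive quadratic variation cannot be affine.

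For the cross moments, divide the half-window into a large fixed number of blocks. The trending coordinates are nearly constant on each block, by tightness and continuity of the limit. The stationary coordinates have vanishing block means and $O_p(1)$ mean absolute value. Letting the number of blocks grow shows that the cross moments are $o_p(1)$. ∎

**Lemma A.4 (Width of the confidence sets).** *Suppose that $M^2/w\to0$ and $\log(1/\alpha')=O(M)$. With probability tending to one, every $\kappa'\in\mathcal C(J,\alpha')$ satisfies $|\kappa'-\kappa|\le M\sqrt{\kappa/w}$ on a stable window, and $|\kappa'|\le M/w$ on a broken one.*

*Proof.* The inequality in (4) is invariant under linear reparameterization. We may therefore work with

$$
U(v)=\sum\zeta_t\operatorname{sgn}(\tilde\nu_t-v^\top\zeta_t),
$$

summed over the second half. Here $\tilde\nu_t$ is $\nu_t$ minus its median, and $v$ is the normalized coefficient error. By Lemma A.3, the log-determinant ratio is $O_p(1)$ and $\|V_1\|=O_p(w)$. So $|U(v)|=O_p(\sqrt{wM})$ uniformly over all $v$ that satisfy (4). Also $|U(0)|=O_p(\sqrt w)$, since $U(0)$ is a martingale.

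Put $\rho=M/\sqrt w$. Suppose $|v|\ge\rho$, and let $e=v/|v|$. Each summand of $e^\top\{U(0)-U(v)\}$ is nonnegative. It equals $2|e^\top\zeta_t|$ when $\tilde\nu_t$ lies strictly between $0$ and $\rho e^\top\zeta_t$.

Apply the Paley–Zygmund inequality to the empirical distribution of the $\zeta_t$, using the Gram and fourth-moment bounds of Lemma A.3(b). For small enough $\eta>0$, with probability arbitrarily near one, every unit vector $e$ has at least $\eta w$ indices with

$$
|e^\top\zeta_t|\ge2\eta,\qquad|\zeta_t|\le1/\eta.
$$

Take a finite $\eta^2$-net $\{e_i\}$ of the sphere. Let $N_i$ count those indices for $e_i$ at which also $0<\tilde\nu_t\operatorname{sgn}(e_i^\top\zeta_t)<\rho\eta$. The conditional probability of this last event is of exact order $\rho\eta$, since $f$ is positive and continuous. A martingale variance bound gives $N_i\ge\eta^2w\rho/C-O_p(\sqrt{w\rho})$.

If $|e-e_i|\le\eta^2$, then at each counted index $e^\top\zeta_t$ has the sign of $e_i^\top\zeta_t$ and modulus at least $\eta$. Hence, uniformly over $|v|\ge\rho$,

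$$
|U(v)|\ge2\eta\min_iN_i-|U(0)|\ge\eta^3M\sqrt w/C-O_p(\sqrt w).
$$

Since $M\to\infty$, no such $v$ satisfies (4). Equation (A.4) completes the proof. ∎

For the next three lemmas, fix a finite $c'\ge0$ with $c'\ell\le L$ eventually. Put $\delta=T^{-1/2+1/q}\log^2T$. By Assumption 1.4 and (A.1), for some $c_1>0$ and large $T$,

$$
\delta^2/\kappa\le T^{-c_1},\qquad\text{while }k,\ M\text{ and }\kappa\ell\text{ are }T^{o(1)}.\tag{A.5}
$$

Let $\phi^0$ be the mean-regression coefficient under $\mathbb P_0$. For $t>n$, let $E_t\in\mathcal F_{t-1}$ be the event that

$$
\tfrac12\le\hat\kappa/\kappa\le2,\qquad\|\hat F-F\|_\infty\le\delta,\qquad\max_{1\le j\le t}\big\{|(\hat\phi-\phi^0)^\top z_j|+|\hat h_j-h_j|\big\}\le\delta .
$$

On $E_t$ we have $b\asymp1/\kappa$. We also have $|F(\hat Q_i)-i/k|\le\delta$, because $\hat F(\hat Q_i-)\le i/k\le\hat F(\hat Q_i)$.

**Lemma A.5 (Estimation).** *$\mathbb P_{\tau,L}(E_{\tau+\lfloor c'\ell\rfloor})\to1$ and $\mathbb P_0(E_T)\to1$.*

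*Proof.* Use the regressors $\zeta_t$ of the stable window $(0,n]$, extended to all $t$. Write $(\hat\phi-\phi^0)^\top z_t=\hat v^\top\zeta_t$. The martingale $\sum_{t\le n}\zeta_t\nu_t$ is $O_p(\sqrt n)$, so Lemma A.3 gives $\hat v=O_p(n^{-1/2})$. By (A.4), $\hat\kappa/\kappa\to1$ in probability.

Over the stated time range, $\|\zeta_t\|_q\le C\log T$ by Lemma A.3(a) and (A.1). Hence $|\hat v|\max_t|\zeta_t|=O_p(n^{-1/2}T^{1/q}\log T)=o_p(\delta)$.

The level part of $\phi^{0\top}z_t$ is $-h_t$ plus a constant. The level parts of $(\hat\phi-\phi^0)^\top z_t$ and $\hat v^\top\zeta_t$ also differ by a constant. Centering removes these constants, and the training mean of $h_t$ is $O_p(n^{-1/2})$. So $\max_t|\hat h_t-h_t|=o_p(\delta)$.

Finally, the empirical distribution function of $\nu_1,\dots,\nu_n$ is uniformly within $O_p(n^{-1/2})$ of $F$. Since $f$ is bounded, replacing innovations by residuals adds $o_p(\delta)$. ∎

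Write $r_i=k\,\mathbb P(i_t=i\mid\mathcal F_{t-1})$, suppressing $t$. Both $r_i$ and $\hat\Lambda_t(i)$ average to one over $i$.

**Lemma A.6 (No early alarm).** *The probability of an alarm by time $\tau$ tends to zero. Under $\mathbb P_0$, so does the probability of any alarm.*

*Proof.* Before the breakdown, $|r_i-1|\le Ck\delta$ on $E_t$. Put $\mu=\log T$. Hölder's inequality, with $(1+x)^\mu\le1+\mu x+\mu^2x^2$ for $|\mu x|\le1$, gives on $E_t$

$$
\mathbb E[\hat\Lambda_t(i_t)^{1-1/\mu}\mid\mathcal F_{t-1}]\le\Big(k^{-1}\sum_ir_i^\mu\Big)^{1/\mu}\le\exp(C\mu k^2\delta^2).
$$

By (A.5), the product of these bounds over $b\log^2T$ periods is eventually at most two.

Condition on $\mathcal F_n$ and fix a starting point $s$. The products of $\mathbf 1_{E_t}\hat\Lambda_t(i_t)^{1-1/\mu}\exp(-C\mu k^2\delta^2)$ form a nonnegative supermartingale. By its maximal inequality, the probability that (3) holds together with $E_t$ at some admissible $t\le\tau$ is at most

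$$
2\exp\{-(1-1/\mu)(\log(T/b)+M)\}\le C(b/T)e^{-M}.
$$

There are at most $T/b$ starting points. Sum over them and apply Lemma A.5. The argument under $\mathbb P_0$ is the same with $\tau=T$. ∎

**Lemma A.7 (Speed of the alarm).** *$\liminf\mathbb P_{\tau,L}(\text{an alarm occurs in }(\tau,\tau+c'\ell])\ge\mathbb P(D_*<c')$.*

*Proof.* Let $s$ be the first multiple of $b$ that is at least $\tau$. We consider $s<t\le\tau+c'\ell$, and set all summands to zero off $E_t$, which Lemma A.5 permits. By (A.1), $s-\tau=o(\ell)$ and these $t$ satisfy the window limit in (3). Here $|\hat\nu_t-\nu_t-h_t|\le\delta$. Define the information in the cell index,

$$
\mathcal K_t=k^{-1}\sum_ir_i\log r_i\in[0,\log k].
$$

*Step 1. The cells retain the information.* We show that, on $E_t$ and uniformly for $x=h_t/A$ in a compact subset of $\mathbb R\setminus\{0\}$,

$$
\mathcal K_t\ge G(A)\{K_*(x)-o(1)\}.\tag{A.6}
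$$

Recall that merging cells cannot increase Kullback–Leibler information.

Suppose first that $A_\infty<\infty$. Fix a power of two $k'$, merge the cells into $k'$ equal consecutive groups, and let $Q_j=F^{-1}(j/k')$. The group probabilities are

$$
F(Q_j-h_t)-F(Q_{j-1}-h_t)+O(\delta),
$$

and $\delta=o(A)$ because $A\ge\sqrt\kappa$.

If $A_\infty>0$, the information in the groups converges to that of a shift by $A_\infty x$, restricted to the partition $\{Q_j\}$. These partitions are nested and generate the Borel sets. As $k'\to\infty$, the restricted information therefore increases to $K(A_\infty x)$, uniformly on compact sets by Dini's theorem.

If $A_\infty=0$, a Taylor expansion shows that the information in the groups is $A^2\{\mathcal I_{k'}x^2/2+o(1)\}$, where

$$
\mathcal I_{k'}=k'\sum_j\{f(Q_j)-f(Q_{j-1})\}^2,\qquad f(\pm\infty)=0.
$$

This is the second moment of the conditional expectation of $g'(\nu_t)$ given the partition. It increases to $\mathcal I$ by martingale convergence.

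Now suppose that $A_\infty=\infty$. Fix $H$, and let $\mathcal U$ be the set of cells that meet $[h_t-H-1,h_t+H+1]$. Its conditional probability is at least $\mathbb P(|\nu_t|\le H)$. The tail condition and $G(A)=o(\log k)$ give

$$
\frac{|\mathcal U|}k\le F(h_t+H+1)-F(h_t-H-1)+\frac2k+2\delta\le e^{-G(A)\{K_*(x)-o(1)\}}.
$$

Merging into $\mathcal U$ and its complement yields $\mathcal K_t\ge\mathbb P(|\nu_t|\le H)\log(k/|\mathcal U|)-\log2$. Since $G(A)\to\infty$ and $H$ is arbitrary, (A.6) follows.

Take a continuous $\chi\ge0$ with compact support in $\mathbb R\setminus\{0\}$, and with $\chi<K_*$ on that support. By (A.6), eventually $\mathcal K_t/\lambda\ge\chi(\varepsilon_{t-1}/\sqrt\ell)/\ell$. Apply Lemma A.3(a) and then let $\chi\uparrow K_*$. For each $\eta>0$,

$$
\liminf\mathbb P\Big(\sum_t\mathcal K_t>(1+2\eta)\lambda\Big)\ge\mathbb P(Z(c')>1+2\eta).\tag{A.7}
$$

*Step 2. Estimation error cancels to first order.* Put $\Lambda_t^\circ(i)=1/M+(1-1/M)r_i$. Both $\hat\Lambda_t$ and $\Lambda^\circ_t$ are at least $1/M$ and average to one. They differ by at most $Ck\delta$. Thus $\log\{\hat\Lambda_t(i_t)/\Lambda_t^\circ(i_t)\}$ is bounded by $CMk\delta$ and has conditional mean

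$$
\frac1k\sum_i\Big(\frac{r_i}{\Lambda_t^\circ(i)}-1\Big)\{\hat\Lambda_t(i)-\Lambda_t^\circ(i)\}+O(M^2k^2\delta^2).
$$

Moreover,

$$
\Big|\frac{r_i}{\Lambda_t^\circ(i)}-1\Big|=\frac{|r_i-1|}{M\Lambda_t^\circ(i)}\le Ck(|h_t|+\delta).
$$

The conditional mean is therefore at most $CM^2k^2\delta(|h_t|+\delta)$ in modulus. Lemma A.3 gives $\sum_t|h_t|=O_p((\kappa\ell)^{3/2}\kappa^{-1/2})$. By (A.5), the absolute conditional means and the conditional variances both sum to $o_p(1)$. By Doob's inequality, the partial sums of $\log\hat\Lambda_t(i_t)$ and of $\log\Lambda_t^\circ(i_t)$ differ uniformly by $o_p(1)$.

*Step 3. The log-likelihood tracks the information.* By concavity, $\log\Lambda_t^\circ(i_t)$ has conditional mean at least $(1-1/M)\mathcal K_t$. For its second moment we use $|\log\Lambda_t^\circ(i)|\le|\log r_i|$ and

$$
r\log^2r\le(2+\log_+r)(r\log r-r+1).
$$

For $r\le1$, the right side minus the left has derivative $-\log^2r$ and vanishes at one. For $r=e^u\ge1$, it equals $(u-2)e^u+u+2$, which is nonnegative. Hence the conditional second moment is at most $(2+\log k)\mathcal K_t$.

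Stop when $\sum\mathcal K_t$ first exceeds $(1+2\eta)\lambda$, or at $\tau+\lfloor c'\ell\rfloor$. The stopped sum is $O(\lambda)$, so the martingale part of $\sum\log\Lambda_t^\circ(i_t)$ has variance $O(\lambda\log k)=o(\lambda^2)$.

On the event in (A.7), apart from a set of vanishing probability, the left side of (3) therefore reaches $(1+\eta)\lambda$. The right side is $\lambda+O(M)$, so an alarm occurs. Let $\eta\downarrow0$ and use $\{Z(c')>1\}=\{D_*<c'\}$. ∎

### A.3 Proof of the Main Theorem

*Proof of Theorem 3.1(i).* Assume only Definition 1. Fix a window $(s,s+2w]$, and let $U^0=\sum z_t\operatorname{sgn}\nu_t$ over its second half. Since $\mathbb E[e^{x\operatorname{sgn}\nu_t}\mid\mathcal F_{t-1}]\le e^{x^2/2}$, every vector $v$ satisfies

$$
\mathbb E\big[\exp\{v^\top U^0-\tfrac12v^\top(V_1-V_0)v\}\mid\mathcal F_{s+w}\big]\le1.
$$

When $V_0$ is nonsingular, integrate $v$ against the normal law with mean zero and covariance $V_0^{-1}$. This gives

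$$
\mathbb E\big[(\det V_0/\det V_1)^{1/2}\exp(\tfrac12U^{0\top}V_1^{-1}U^0)\mid\mathcal F_{s+w}\big]\le1.
$$

By Markov's inequality, $U^0$ violates the bound in (4) with conditional probability at most $\alpha'$. Each confirmation window is selected before it begins, so the same bound applies to it. The probability of a violation on any window used is at most

$$
(m+1)\alpha_0+(m+1)(1+\log_2T)\sum_{j\ge1}\frac{\alpha_0}{j(j+1)}\le\alpha.
$$

Suppose that there is no violation. Among any $m+1$ disjoint windows, at least one has constant $\phi_t$. Its confidence set contains its true adjustment speed. Thus $\mathcal C_0$ contains some $\kappa_t$, and each $\mathcal C_{j,w}$ contains some $\kappa_{t'}$. Since $R\kappa_{t'}\ge\kappa_t$, condition (5) never holds. ∎

*Proof of Theorem 3.1(ii).* If $c=\infty$, the right side tends to one by Lemma A.2. Let $c<\infty$.

We may allow the tests to observe all of $(\xi_t,\varepsilon_t)$. The conditional laws under $\mathbb P_{\tau,L}$ and $\mathbb P_0$ differ only during the breakdown. Their likelihood ratio $\mathcal L_\tau$ is thus $\mathcal F_{\tau+L}$-measurable, and under $\mathbb P_{\tau,L}$

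$$
\log\mathcal L_\tau=\sum_{t=\tau+1}^{\tau+L}\{g(\nu_t+h_t)-g(\nu_t)\}.
$$

*Step 1. The limit of the likelihood ratio.* The summands have conditional means $K(h_t)$, and $\max_t|h_t|=O_p(A)$. By Lemma A.1, $\sum K_2(h_t)$ is $O_p(\ell A^2)=O_p(\lambda)$ if $A_\infty<\infty$. Otherwise it is $O_p(\ell G(A)^2)=O_p(\lambda^2/\ell)$. In both cases the martingale part is $o_p(\lambda)$. Lemma A.3(a), (A.2) and the extended continuous mapping theorem give

$$
\lambda^{-1}\log\mathcal L_\tau=\int_0^cK_*(S_{\lfloor\ell s\rfloor}/\sqrt\ell)\,ds+o_p(1).
$$

The integral is independent of $\mathcal F_\tau$ and converges in law to $Z(c)$.

Choose $\eta'\in(0,1)$ such that $1-\eta'$ is not an atom of $Z(c)$. Set

$$
\tilde{\mathcal L}_\tau=\mathcal L_\tau\mathbf 1\{\log\mathcal L_\tau\le(1-\eta')\lambda\},\qquad\varpi=\mathbb P(Z(c)\le1-\eta').
$$

The two laws agree on $\mathcal F_\tau$, so

$$
\mathbb E_0[\tilde{\mathcal L}_\tau\mid\mathcal F_\tau]=\mathbb P_{\tau,L}(\log\mathcal L_\tau\le(1-\eta')\lambda\mid\mathcal F_\tau)\to\varpi\quad\text{in }L^1(\mathbb P_0).
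$$

By stationarity, the convergence is uniform in $\tau$.

*Step 2. Averaging over dates.* Under $\mathbb P_0$, the variables $\tilde{\mathcal L}_\tau-\mathbb E_0[\tilde{\mathcal L}_\tau\mid\mathcal F_\tau]$ have variance at most $e^{(1-\eta')\lambda}$. They are uncorrelated when their dates differ by at least $L$. Since $L=O(\ell)$ and eventually $|\mathcal T|\ge T/3$, their average has variance at most

$$
C\ell e^{(1-\eta')\lambda}/T=C\kappa\ell e^{-\eta'\lambda}\to0.
$$

So the average of $\tilde{\mathcal L}_\tau$ converges to $\varpi$ in $L^1(\mathbb P_0)$, and

$$
\frac1{|\mathcal T|}\sum_\tau\mathbb E_{\tau,L}(1-\varphi_T)\ge\mathbb E_0\Big[(1-\varphi_T)\frac1{|\mathcal T|}\sum_\tau\tilde{\mathcal L}_\tau\Big]\ge(1-\alpha)\varpi-o(1).
$$

Let $\eta'\downarrow0$. The limiting average power is at most $\alpha+(1-\alpha)\mathbb P(D_*\le c)$. By Lemma A.2, $\liminf\Pi_T((1+\eta)L)\ge\mathbb P(D_*\le c)$. This also holds for $\eta=0$ when $D_*$ has no atoms. ∎

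*Proof of Theorem 3.1(iii).* The statement under $\mathbb P_0$ follows from Lemma A.6. If $c=0$, the power bound is trivial. Otherwise fix $0<c'<c''<c$. Choose a power of two $w\asymp\ell$ with $2w(m+2)\le(c''-c')\ell$.

By Lemmas A.6 and A.7, the first alarm falls in $(\tau,\tau+c'\ell]$ with probability at least $\mathbb P(D_*<c')-o(1)$. Its confirmation windows of length $2w$ then lie in $(\tau,\tau+c''\ell]$.

That interval contains a bounded number of windows $(2wi,2w(i+1)]$, all deterministic and broken. Lemma A.4 applies to them simultaneously, since $\log(2/\alpha_0)=O(M)$. It also applies to the training windows. Hence, apart from an event of vanishing probability,

$$
\mathcal C_{1,w}\subset[-M/w,M/w],\qquad\mathcal C_0\subset[\kappa/2,2\kappa].
$$

By (A.1), $RM/w\le M^2/w=o(\kappa)$. So (5) holds, and $\tau<t^*\le\tau+L$.

Letting $c'\uparrow c$ shows that the limiting power is at least $\mathbb P(D_*<c)$. By Lemma A.2, this is at least $\limsup\Pi_T((1-\eta)L)$, also for $\eta=0$ when $D_*$ has no atoms. The sequence $\tau_T$ was arbitrary, so the bound holds for the minimum over $\mathcal T$. ∎

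### A.4 Proof of the Corollary

The upper bound in (7) is Theorem 3.1(ii). For the lower bound, run the test at level $1/\log T$, and also reject with independent probability $\alpha-1/\log T$. This has level $\alpha$ on $H_0(m,R)$ by part (i), and the required power by part (iii).

For Gaussian $f$, $K(h)=\mathcal Ih^2/2$ exactly, and (a) follows from Brownian scaling. If $\kappa^2\log T\to0$, then $A_\infty=0$ and $\ell=\sqrt\lambda/\kappa$, and $Z(c)$ has the law of $\frac12\mathcal I\omega^2c^2\int_0^1W^2$. In (b), $\kappa^\gamma\ell^{1+\gamma/2}=\lambda$, and $Z(c)$ has the law of $a\omega^\gamma c^{1+\gamma/2}\int_0^1|W|^\gamma$. In (c), $\ell\sim2\log T/\log\log T$ and $Z(c)=ac$. Each claim now follows from Lemma A.2. ∎
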